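# A Short Proof of the Convergence Rates for Bootstrapping after Cross-Validation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chetverikov and Sørensen (2025) derived $\ell_1$ and $\ell_2$ convergence rates for high-dimensional $\ell_1$-penalized M-estimators tuned by bootstrapping after cross-validation. We give a short proof of their main theorem under its original assumptions. The proof uses no high-dimensional central limit theorem, Gaussian comparison or anti-concentration inequality. Instead, one Lindeberg argument shows that the score is nearly exchangeable with finitely many of its own bootstrap replicates. The only results quoted are Bernstein's inequality, symmetrization, contraction and the Gaussian tail bound.

## 1 Introduction

Error bounds for $\ell_1$-penalized estimators call for a penalty just above the noise level, and that level usually depends on the parameter being estimated. Chetverikov and Sørensen (2025), henceforth CS, gave a practical way around this difficulty and proved that it attains the usual rates for a broad class of convex losses. In this paper, we give a much shorter proof of their result.

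The parameter of interest is
$$\theta_0=\operatorname*{argmin}_{\theta\in\Theta}\mathrm E[m(X^\top\theta,Y)],$$
where $m$ is a known real-valued loss, $X\in\mathbb R^p$ collects the regressors, $Y$ is an outcome, and $\Theta\subseteq\mathbb R^p$. We observe independent copies $(X_i,Y_i)$, $i\in[n]$, of $(X,Y)$. The $\ell_1$-penalized M-estimators computed from the observations in $I\subseteq[n]$ form the set
$$\widehat\Theta_I(\lambda):=\operatorname*{argmin}_{\theta\in\Theta}\big\{\mathbb E_I[m(X_i^\top\theta,Y_i)]+\lambda\|\theta\|_1\big\},$$
where $\mathbb E_I$ averages over $i\in I$. Like CS, we take this set to be non-empty.

Call $U:=m_1'(X^\top\theta_0,Y)$ the *residual* and $S_I:=\mathbb E_I[U_iX_i]$ the *score*. A good penalty exceeds $\|S_I\|_\infty$ by a fixed factor without being much larger. The bootstrap-after-cross-validation (BCV) method estimates the residuals by cross-validation, uses them to bootstrap a high quantile of the norm of the score, and multiplies that quantile by a constant $c_0>1$.

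The main theorem of CS, their Theorem 4.1, gives the rates of the resulting estimator. It is Theorem 3.1 below. Its original proof, the only one we know of, uses eighteen appendix lemmas and nine general probability theorems. These in turn rely on the high-dimensional central limit and bootstrap theorems of Chernozhukov, Chetverikov and Kato (2013, 2017).

Our main simplification concerns the bootstrap. Arrange the score and $N$ bootstrap replicates of it, built from the true residuals, as the rows of one array. Giving the first row Gaussian multipliers of its own changes no first or second moment, and it makes the rows exchangeable. The softmax weight of the first row then has mean exactly $1/(N+1)$, and Lindeberg's method carries this value back to the original array. Hence the score is unlikely to lie far above all of its replicates, which is all that the rates require.

Two further changes shorten the rest of the argument. First, we localize the estimator in an $\ell_1$ ball, so that one truncation and Bernstein's inequality handle the empirical processes. Second, we analyze cross-validation through one lower bound on the held-out loss, valid for every fold and every candidate penalty.

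Several of these ideas have a history. The joint, unconditional study of a statistic and its replicates goes back to Hoeffding (1952) and is developed for the bootstrap by Bücher and Kojadinovic (2019). Lam (2022), Paul and Kuchibhotla (2026) and Huang (2026) study inference with finitely many replicates, the last through approximate exchangeability and universality. Lindeberg's method is applied to smoothed maxima by Chatterjee (2005) and Chernozhukov et al. (2013). Deng (2020) shows that slightly inflating a bootstrap quantile weakens the conditions for coverage, for the empirical bootstrap and for multipliers that match third moments. Lederer and Vogt (2021) bootstrap the penalty of the linear LASSO by way of Gaussian approximation. We are not aware of an earlier appearance of the softmax-weight argument behind Lemma 3.1.

On the estimation side, the use of convexity, symmetrization and contraction on an $\ell_1$ ball is taken from van de Geer (2008). The cone inequality is standard; see Belloni and Chernozhukov (2011) and, for approximate sparsity, Negahban et al. (2012). The overall plan is that of CS. So are the comparison of cross-validation with one good candidate penalty and the radial truncation of the fold estimators.

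Section 2 bounds the estimation error for a generic penalty. Section 3 treats the BCV penalty and states the main theorem. Appendix A contains the proofs, and Appendix B states the textbook inequalities they use.

### Notation

The law of $(X,Y)$ and the dimension $p\ge2$ may vary with $n\ge3$. Constants do not depend on $n$, and limits are taken as $n\to\infty$. We put $[n]:=\{1,\dots,n\}$ and replace the subscript $[n]$ by $n$. The derivative of $m$ in its first argument is $m_1'$. We write $a_n\lesssim b_n$ if $a_n/b_n$ is bounded above, and $a_n\lesssim_{\mathrm P}b_n$ if it is bounded above in probability. The abbreviation "w.p.a.1" means with probability approaching one, and outer probability is used where measurability is in doubt. Finally,
$$\eta:=\sqrt{\ln(pn)/n}.$$

## 2 Bounds on Estimation Error

In this section, we show that any penalty of order $\eta$ that dominates the score gives the desired rates. The conditions below are Assumptions 3.1–3.6 of CS. Denote the excess risk by $\mathcal E(\theta):=\mathrm E[m(X^\top\theta,Y)-m(X^\top\theta_0,Y)]$.

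**Assumption 2.1 (Parameter Space).** The set $\Theta$ is convex and has $\theta_0$ in its interior.

**Assumption 2.2 (Convexity).** For each $y$, the map $t\mapsto m(t,y)$ is convex.

**Assumption 2.3 (Differentiability and Integrability).** For each $\theta\in\Theta$, the variable $m(X^\top\theta,Y)$ is integrable and $m_1'(X^\top\theta,Y)$ exists almost surely.

**Assumption 2.4 (Margin).** For some constants $c_M\in(0,1]$ and $c_M'\in(0,\infty]$, the bound $\mathcal E(\theta)\ge c_M\|\theta-\theta_0\|_2^2$ holds whenever $\theta\in\Theta$ and $\|\theta-\theta_0\|_2\le c_M'$.

**Assumption 2.5 (Local Loss).** The following hold for some constants $c_L\in(0,\infty]$, $C_L\ge1$ and $r>4$, non-random numbers $B_n\ge1$, and a function $L\ge1$.

1. For each $(x,y)$, the map $t\mapsto m(x^\top\theta_0+t,y)$ is $L(x,y)$-Lipschitz on $\{|t|\le c_L\}$. Moreover, $\max_j\mathrm E[L(X,Y)^2X_j^2]\le C_L^2$ and $\mathrm E[L(X,Y)^r\|X\|_\infty^r]\le B_n^r$.
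2. If $\theta\in\Theta$ and $\|\theta-\theta_0\|_2\le c_L$, then $\mathrm E[|m(X^\top\theta,Y)-m(X^\top\theta_0,Y)|^2]\le C_L^2\|\theta-\theta_0\|_2^2$.
3. For the same $\theta$, $\mathrm E[|m_1'(X^\top\theta,Y)-U|^2]\le C_L^2\|\theta-\theta_0\|_2$.

**Assumption 2.6 (Approximate Sparsity).** We have $\sum_j|\theta_{0,j}|^q\le s_q$ for a constant $q\in[0,1]$ and non-random numbers $s_q=s_{q,n}\ge1$, with $0^0:=0$.

It is convenient to work with the effective sparsity
$$s:=s_q\eta^{-q}.$$
The target rates are then $s\eta=s_q\eta^{1-q}$ in $\ell_1$ and $\sqrt s\,\eta=(s_q\eta^{2-q})^{1/2}$ in $\ell_2$.

**Theorem 2.1 (Rates for a Generic Penalty).** *Let Assumptions 2.1–2.6 hold, and suppose that*
$$n^{1/r}B_n\,s\eta\to0.\tag{2.1}$$
*Let $I\subseteq[n]$ be non-random with $n\lesssim|I|$. Let the possibly random penalty $\lambda$ satisfy $\lambda\lesssim_{\mathrm P}\eta$ and, for some constant $c>1$, $\lambda>c\|S_I\|_\infty$ w.p.a.1. Then, uniformly over $\widehat\theta\in\widehat\Theta_I(\lambda)$,*
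$$\|\widehat\theta-\theta_0\|_1\lesssim_{\mathrm P}s\eta,\qquad\|\widehat\theta-\theta_0\|_2^2\lesssim_{\mathrm P}s\eta^2,\qquad\mathcal E(\widehat\theta)\lesssim_{\mathrm P}s\eta^2.$$

We use this theorem twice, first on the training samples of cross-validation and then on the full sample.

## 3 Bootstrapping after Cross-Validation

We now show that the BCV penalty meets the requirements of Theorem 2.1. Section 3.1 does so for any sufficiently accurate residual estimates, and Section 3.2 shows that cross-validation provides them.

### 3.1 Bootstrapping the Penalty Level

Let $\widehat U_1,\dots,\widehat U_n$ be functions of the data, and let $e_1,\dots,e_n$ be independent standard normal variables, independent of the data. For $\alpha\in(0,1)$, define
$$\widehat q:=(1-\alpha)\text{-quantile of }\|\mathbb E_n[e_i\widehat U_iX_i]\|_\infty\text{ given the data}.\tag{3.1}$$
The following inequality takes the place of the high-dimensional central limit and bootstrap theorems.

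**Lemma 3.1 (Comparison with Replicates).** *Let $Z_1,\dots,Z_n$ be independent copies of a centered random vector $Z\in\mathbb R^p$ with finite fourth moments. Let $N\ge1$, and let $e_{ib}$, $i\in[n]$, $b\in[N]$, be independent standard normal variables, independent of the $Z_i$. Put*
$$G_0:=\sqrt n\,\mathbb E_n[Z_i],\qquad G_b:=\sqrt n\,\mathbb E_n[e_{ib}Z_i],\qquad\beta:=\ln(2Np).$$
*Then, for a universal constant $C$,*
$$\mathrm P\Big(\|G_0\|_\infty>1+\max_{b\in[N]}\|G_b\|_\infty\Big)\le\frac2{N+1}+C\left(\frac{\beta^3\max_{j\in[p]}\mathrm E|Z_{1,j}|^3}{\sqrt n}+\frac{N\beta^4\,\mathrm E\|Z\|_\infty^4}{n}\right).$$

We apply it to $Z=UX$, whose moments are controlled by Assumption 4.1 of CS.

**Assumption 3.1 (Residuals).** For some constants $c_U>0$ and $C_U\ge1$ and non-random numbers $\widetilde B_n\ge1$, every $j\in[p]$ satisfies $c_U^2\le\mathrm E[U^2X_j^2]\le C_U^2$ and $\mathrm E[U^4X_j^4]\le\widetilde B_n^2$. In addition, $\mathrm E\|UX\|_\infty^4\le\widetilde B_n^4$.

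**Lemma 3.2 (Bootstrap Quantile).** *Let Assumptions 2.1–2.6 and 3.1 and condition (2.1) hold. Suppose that $\alpha=\alpha_n\to0$, $\ln(1/\alpha)\lesssim\ln(pn)$, $\widetilde B_n^4\ln^7(pn)/n\to0$, and*
$$\Delta^2\ln(pn)\to_{\mathrm P}0,\qquad\text{where}\quad\Delta^2:=\max_{j\in[p]}\mathbb E_n[(\widehat U_i-U_i)^2X_{i,j}^2].\tag{3.2}$$
*Then $\widehat q\lesssim_{\mathrm P}\eta$, $\sqrt n\,\widehat q\to_{\mathrm P}\infty$, and $\|S_n\|_\infty\le\widehat q+2/\sqrt n$ w.p.a.1.*

Because $\sqrt n\,\widehat q$ diverges, any factor $c_0>1$ absorbs the term $2/\sqrt n$. This is why no anti-concentration inequality is needed.

### 3.2 Cross-Validating Residuals

Let $I_1,\dots,I_K$ be a non-random partition of $[n]$, and let $\Lambda_n$ be a set of candidate penalties. The next two conditions are Assumptions 4.2 and 4.3 of CS.

**Assumption 3.2 (Data Partition).** The integer $K\ge2$ is constant, and $\min_k|I_k|\ge c_Dn$ for a constant $c_D\in(0,1)$.

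**Assumption 3.3 (Candidate Penalties).** For some constants $c_\Lambda,C_\Lambda>0$ and $a\in(0,1)$,
$$\Lambda_n=\{C_\Lambda a^\ell:\ \ell\in\{0,1,2,\dots\},\ a^\ell\ge c_\Lambda/n\}.$$

For each $k\in[K]$ and $\lambda\in\Lambda_n$, compute $\widehat\theta_{k\lambda}\in\widehat\Theta_{I_k^c}(\lambda)$ from the observations outside $I_k$. Choose
$$\widehat\lambda^{\mathrm{cv}}\in\operatorname*{argmin}_{\lambda\in\Lambda_n}\sum_{k=1}^K\sum_{i\in I_k}m(X_i^\top\widehat\theta_{k\lambda},Y_i),\tag{3.3}$$
and set $\widehat U_i^{\mathrm{cv}}:=m_1'(X_i^\top\widehat\theta_{k\widehat\lambda^{\mathrm{cv}}},Y_i)$ for $i\in I_k$.

**Lemma 3.3 (Cross-Validated Residuals).** *Under Assumptions 2.1–2.6, 3.2 and 3.3 and condition (2.1),*
$$\mathbb E_n[(\widehat U_i^{\mathrm{cv}}-U_i)^2]\lesssim_{\mathrm P}\sqrt s\,\eta\ln n.$$

Fix any constant $c_0>1$. The BCV penalty is $\widehat\lambda^{\mathrm{bcv}}:=c_0\widehat q$, where $\widehat q$ is given by (3.1) with $\widehat U_i=\widehat U_i^{\mathrm{cv}}$. We can now state the main theorem.

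**Theorem 3.1 (Convergence Rates: BCV Method; Theorem 4.1 of CS).** *Let Assumptions 2.1–2.6 and 3.1–3.3 hold. Let $\alpha=\alpha_n\in(0,1)$ satisfy $\alpha\to0$ and $\ln(1/\alpha)\lesssim\ln(pn)$, and suppose that*
$$n^{1/r}B_ns_q\eta^{1-q}\to0,\qquad\frac{B_n^4s_q(\ln(pn))^{5-q/2}(\ln n)^2}{n^{1-q/2-4/r}}\to0,\qquad\frac{\widetilde B_n^4\ln^7(pn)}{n}\to0.\tag{3.4}$$
*Then*
$$\sup_{\widehat\theta\in\widehat\Theta_n(\widehat\lambda^{\mathrm{bcv}})}\|\widehat\theta-\theta_0\|_2\lesssim_{\mathrm P}\sqrt{s_q\eta^{2-q}}\qquad\text{and}\qquad\sup_{\widehat\theta\in\widehat\Theta_n(\widehat\lambda^{\mathrm{bcv}})}\|\widehat\theta-\theta_0\|_1\lesssim_{\mathrm P}s_q\eta^{1-q}.$$

**Remark 3.1 (Side Conditions).** The proof uses less than is assumed. The lower bound in Assumption 3.1 is needed for only one $j$. The exponent $5-q/2$ in (3.4) can be lowered to $3-q/2$. The last condition in (3.4) can be replaced by $(\widetilde B_n^2\ln^6(pn)+\widetilde B_n^4\ln^4(pn))/n\to0$. ∎

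**Remark 3.2 (Scope).** On the way to their theorem, CS obtain finite-sample error bounds and a two-sided bound on the coverage error of $\widehat q$. Neither is part of the theorem, and we do not reprove them. ∎

As a by-product, the same tools handle refitting. A *post-penalized estimator* is any minimizer $\widetilde\theta$ of $\mathbb E_n[m(X_i^\top\theta,Y_i)]$ over those $\theta\in\Theta$ whose support lies in that of a given $\widehat\theta\in\widehat\Theta_n(\widehat\lambda^{\mathrm{bcv}})$.

**Corollary 3.1 (Post-Penalized Estimator).** *In addition to the conditions of Theorem 3.1, suppose that $\Theta$ is open and $n^{1/r}B_ns\eta\ln(pn)\to0$. Suppose also that, for some constants $C_m$ and $C_{ev}$, each $m(\cdot,y)$ has a $C_m$-Lipschitz derivative and $\mathrm E[(X^\top v)^2]\le C_{ev}\|v\|_2^2$ for all $v$. Then, uniformly over post-penalized estimators,*
$$\|\widetilde\theta-\theta_0\|_2\lesssim_{\mathrm P}\sqrt{s_q\eta^{2-q}\ln(pn)}\qquad\text{and}\qquad\|\widetilde\theta-\theta_0\|_1\lesssim_{\mathrm P}s_q\eta^{1-q}\ln(pn).$$

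These are the rates of Theorem 4.2 of CS, which assumes a fourth-moment bound on $X^\top v$ but not that $\Theta$ is open. We use openness only to justify the unconstrained first-order conditions, on which their proof also relies.

## References

Belloni, A. and V. Chernozhukov (2011): "$\ell_1$-penalized quantile regression in high-dimensional sparse models," *Annals of Statistics*, 39, 82–130.

Bücher, A. and I. Kojadinovic (2019): "A note on conditional versus joint unconditional weak convergence in bootstrap consistency results," *Journal of Theoretical Probability*, 32, 1145–1165.

Chatterjee, S. (2005): "A simple invariance theorem," arXiv:math/0508213.

Chernozhukov, V., D. Chetverikov and K. Kato (2013): "Gaussian approximations and multiplier bootstrap for maxima of sums of high-dimensional random vectors," *Annals of Statistics*, 41, 2786–2819.

Chernozhukov, V., D. Chetverikov and K. Kato (2017): "Central limit theorems and bootstrap in high dimensions," *Annals of Probability*, 45, 2309–2352.

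Chetverikov, D. and J. R.-V. Sørensen (2025): "Selecting penalty parameters of high-dimensional M-estimators using bootstrapping after cross validation," *Journal of Political Economy*, 133, 3208–3248. Our numbering follows the revised version of arXiv:2104.04716.

Deng, H. (2020): "Slightly conservative bootstrap for maxima of sums," arXiv:2007.15877.

Hoeffding, W. (1952): "The large-sample power of tests based on permutations of observations," *Annals of Mathematical Statistics*, 23, 169–192.

Huang, K. H. (2026): "Data augmented bootstrap: Unifying confidence interval construction by approximate invariance," arXiv:2606.09049.

Lam, H. (2022): "A cheap bootstrap method for fast inference," arXiv:2202.00090.

Lederer, J. and M. Vogt (2021): "Estimating the Lasso's effective noise," *Journal of Machine Learning Research*, 22; arXiv:2004.11554.

Ledoux, M. and M. Talagrand (1991): *Probability in Banach Spaces*, Springer.

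Negahban, S., P. Ravikumar, M. Wainwright and B. Yu (2012): "A unified framework for high-dimensional analysis of M-estimators with decomposable regularizers," *Statistical Science*, 27, 538–557.

Paul, M. and A. K. Kuchibhotla (2026): "On a probability inequality for order statistics with applications to bootstrap, conformal prediction, and more," arXiv:2604.15229.

van de Geer, S. (2008): "High-dimensional generalized linear models and the lasso," *Annals of Statistics*, 36, 614–645.

van der Vaart, A. and J. Wellner (1996): *Weak Convergence and Empirical Processes*, Springer.

## Appendix A: Proofs for Statements in Main Text

### A.1 Proofs for Section 2

We begin with notation used throughout the appendix. Since $B_n,s_q\ge1$, condition (2.1) forces $\eta\to0$. In asymptotic arguments we take $n$ large, so in particular $s\ge1$. By (2.1), we can fix non-random numbers $M=M_n$ such that
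$$M/(n^{1/r}B_n)\to\infty\qquad\text{and}\qquad Ms\eta\to0.\tag{A.1}$$
Write $L:=L(X,Y)$ and $\tau:=\mathbf 1\{L\|X\|_\infty\le M\}$, with sample versions $L_i$ and $\tau_i$. Assumption 2.5.1 gives $|U|\le L$ and, by Markov's inequality, $n\mathrm P(\tau=0)\to0$. Hence $\mathrm P(\tau=0)^{1/2}\le\eta$, and the event $\mathcal T:=\{\tau_1=\dots=\tau_n=1\}$ holds w.p.a.1.

For $\delta\in\Theta-\theta_0$, put
$$h_\delta:=m(X^\top(\theta_0+\delta),Y)-m(X^\top\theta_0,Y),\qquad H_I(\delta):=\mathbb E_I[h_\delta],\qquad H(\delta):=\mathrm E[h_\delta]=\mathcal E(\theta_0+\delta).$$
The function $H_I$ is convex and vanishes at zero. Define
$$\Gamma_I(R):=\sup\{|H_I(\delta)-H(\delta)|:\ \delta\in\Theta-\theta_0,\ \|\delta\|_1\le R\}.$$
Theorem 2.1 rests on one lemma, which we prove after the theorem.

**Lemma A.1 (Sampling Error).** *Let Assumptions 2.1–2.6 and (2.1) hold, and let $I$ be non-random with $n\lesssim|I|$. Then:*

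1. *$\mathrm E[UX]=0$, and $\|S_I\|_\infty\le C_S\eta$ w.p.a.1 for some constant $C_S>0$.*
2. *$\max_j|(\mathbb E_I-\mathrm E)[U^2X_j^2]|\to_{\mathrm P}0$.*
3. *$\Gamma_I(R)\lesssim_{\mathrm P}\eta R$ for any non-random $R=R_n>0$ with $MR\to0$.*

**Proof of Theorem 2.1.** We work on the event $\lambda>c\|S_I\|_\infty$. The set
$$\mathcal C:=\{\delta\in\Theta-\theta_0:\ H_I(\delta)\le\lambda(\|\theta_0\|_1-\|\theta_0+\delta\|_1)\}$$
is convex, and it contains zero and every error $\widehat\theta-\theta_0$.

*Step 1.* Let $J:=\{j:|\theta_{0,j}|>\eta\}$. Assumption 2.6 gives $|J|\le s$ and $\sum_{j\notin J}|\theta_{0,j}|\le s\eta$. By the triangle and Cauchy–Schwarz inequalities,
$$\|\theta_0\|_1-\|\theta_0+\delta\|_1\le2\sum_{j\in J}|\delta_j|+2\sum_{j\notin J}|\theta_{0,j}|-\|\delta\|_1\le2\sqrt s\,\|\delta\|_2+2s\eta-\|\delta\|_1.$$
By convexity, $H_I(\delta)\ge S_I^\top\delta\ge-\lambda\|\delta\|_1/c$. Therefore
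$$(1-1/c)\|\delta\|_1\le2\sqrt s\,\|\delta\|_2+2s\eta\qquad\text{for all }\delta\in\mathcal C.\tag{A.2}$$

*Step 2.* Let $A=A_n\to\infty$ be non-random and so slow that $R:=As\eta$ satisfies $MR\to0$. By Lemma A.1.3,
$$V:=\frac{\lambda R+\Gamma_I(R)}{\eta R}\lesssim_{\mathrm P}1.$$
If $\delta\in\mathcal C$ and $\|\delta\|_1\le R$, then $H_I(\delta)\le\lambda R$ and $\|\delta\|_2\le R\le c_M'$. Assumption 2.4 thus gives
$$c_M\|\delta\|_2^2\le H(\delta)\le\lambda R+\Gamma_I(R)=VAs\eta^2.\tag{A.3}$$
If some $\delta\in\mathcal C$ has $\|\delta\|_1=R$, then (A.2) and (A.3) imply
$$(1-1/c)A\le2\sqrt{VA/c_M}+2,$$
and the probability of this inequality tends to zero. Since $\mathcal C$ is convex and contains zero, it follows that w.p.a.1 every $\delta\in\mathcal C$ satisfies $\|\delta\|_1<R$, and hence also (A.3).

This proves the three bounds with an extra factor $A$. The factor can be dropped, because a sequence that is unbounded in probability remains so after division by any $A_n$ that diverges slowly enough. ∎

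**Proof of Lemma A.1.** Consider independent copies of a vector $W$ with at most $p^2$ coordinates, each satisfying $|W_j|\le M$ and $\mathrm E[W_j^2]\le C_L^2$. Since $M\eta\to0$, Theorem B.1 bounds $\mathrm P(|(\mathbb E_I-\mathrm E)[W_j]|>C\eta)$ by $2(pn)^{-2}$ for a large enough constant $C$ and all large $n$. The union bound then gives
$$\mathrm P\big(\|(\mathbb E_I-\mathrm E)[W]\|_\infty>C\eta\big)\le\frac2{n^2},\qquad\mathrm E\|(\mathbb E_I-\mathrm E)[W]\|_\infty\le C\eta+\frac{4M}{n^2}\lesssim\eta.\tag{A.4}$$

*Part 1.* Fix $v\in\mathbb R^p$ and $t_0>0$ with $\theta_0\pm t_0v\in\Theta$. By convexity, for $0<|t|\le t_0$ the quotient $h_{tv}/t$ lies between its values at $\pm t_0$, which are integrable. It converges almost surely to $UX^\top v$ as $t\to0$. By dominated convergence, $t\mapsto H(tv)$ has derivative $\mathrm E[UX^\top v]$ at its minimizer $t=0$. Hence $\mathrm E[UX]=0$.

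On $\mathcal T$ we therefore have $S_I=(\mathbb E_I-\mathrm E)[\tau UX]-\mathrm E[(1-\tau)UX]$. The first term is covered by (A.4). By the Cauchy–Schwarz inequality, the second has $\ell_\infty$ norm at most $C_L\eta$.

*Part 2.* Applying (A.4) to $W_j=\tau U^2X_j^2/M$ gives $\max_j|(\mathbb E_I-\mathrm E)[\tau U^2X_j^2]|\le CM\eta\to0$ w.p.a.1. Removing $\tau$ does not change the sample averages on $\mathcal T$. It changes each expectation by at most $B_n^r/M^{r-2}\le M^2/n\le(M\eta)^2\to0$.

*Part 3.* Take $n$ so large that $R\le MR\le c_L$, and let $\delta$ range over the set defining $\Gamma_I(R)$. On $\mathcal T$,
$$\Gamma_I(R)\le\sup_\delta|(\mathbb E_I-\mathrm E)[\tau h_\delta]|+\sup_\delta|\mathrm E[(1-\tau)h_\delta]|.$$
The last term is at most $C_LR\eta$ by the Cauchy–Schwarz inequality and Assumption 2.5.2.

For the other term, define $\varphi_i(u):=m(X_i^\top\theta_0+u/L_i,Y_i)-m(X_i^\top\theta_0,Y_i)$ on $\{|u|\le c_LL_i\}$, and extend it to $\mathbb R$ by its endpoint values. This function is 1-Lipschitz and vanishes at zero. Since $\tau_i|X_i^\top\delta|\le MR\le c_L$, the $i$th observation of $\tau h_\delta$ equals $\varphi_i(\tau_iL_iX_i^\top\delta)$. With independent random signs $\varepsilon_i$, Theorem B.2 and (A.4) give
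$$\mathrm E\sup_\delta|(\mathbb E_I-\mathrm E)[\tau h_\delta]|\le4R\,\mathrm E\|\mathbb E_I[\varepsilon_i\tau_iL_iX_i]\|_\infty\lesssim R\eta.$$
Markov's inequality finishes the proof. ∎

### A.2 Proofs for Section 3.1

**Proof of Lemma 3.1.** Replace $Z$ by $(Z,-Z)\in\mathbb R^{2p}$, so that each $\ell_\infty$ norm becomes a largest coordinate. For arrays $x=(x_{bj})$ with rows $b\in\{0,\dots,N\}$ and columns $j\in[2p]$, define
$$\pi_{bj}(x):=\frac{\exp(x_{bj})}{\sum_{b',j'}\exp(x_{b'j'})},\qquad f(x):=\sum_j\pi_{0j}(x).$$
Thus $f(x)\in[0,1]$ is the softmax weight of row zero. In this proof, $C$ denotes universal constants.

*Step 1: Exchangeability.* Take further independent standard normal variables $e_{i0}$, and form the arrays with rows
$$D_i:=\frac\beta{\sqrt n}(Z_i,\ e_{i1}Z_i,\dots,e_{iN}Z_i),\qquad D_i':=\frac\beta{\sqrt n}(e_{i0}Z_i,\ e_{i1}Z_i,\dots,e_{iN}Z_i).$$
The rows of $\sum_iD_i'$ are exchangeable and their weights sum to one, so
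$$\mathrm Ef\Big(\sum_iD_i'\Big)=\frac1{N+1}.$$
The array $x=\sum_iD_i$ has rows $\beta G_0,\dots,\beta G_N$. On the event in the lemma, the largest term $\exp(x_{0j})$ is at least $\exp(\beta)=2Np$ times each of the $2Np$ terms from the other rows, so $f(x)\ge1/2$. The event therefore has probability at most $2\mathrm Ef(\sum_iD_i)$. It remains to compare the two expectations.

*Step 2: Smoothness.* For arrays $x$ and $w$, we have $\psi(t):=f(x+tw)=g_0(t)/g(t)$, where
$$g(t):=\sum_{b,j}\pi_{bj}(x)\exp(tw_{bj})$$
and $g_0$ is the part of this sum with $b=0$. Fix $\nu\le4$ and put $\mu:=(\sum_{b,j}\pi_{bj}(x)|w_{bj}|^\nu)^{1/\nu}$. By Jensen's inequality, $|g^{(l)}(0)|$ and $|g_0^{(l)}(0)|$ are at most $\mu^l$ for $l\le\nu$. Since $g(0)=1$, Leibniz's rule for $g_0=\psi g$ and induction on $l$ give $|\psi^{(l)}(0)|\le C\mu^l$ for $l\le\nu$.

Use this with $\nu=3$ at $x$, and with $\nu=4$ at each point between $x$ and $x+w$. Taylor's theorem then yields
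$$\Big|f(x+w)-f(x)-\nabla f(x)^\top w-\tfrac12w^\top\nabla^2f(x)w\Big|\le C\sum_{b,j}\pi_{bj}(x)|w_{bj}|^3+C\|w\|_\infty^4.\tag{A.5}$$

*Step 3: Swapping.* The arrays $D_i$ and $D_i'$ are centered and have the same covariance. Indeed, in both of them distinct rows are uncorrelated and each row has covariance $\beta^2\mathrm E[ZZ^\top]/n$.

Apply (A.5) at $x=\sum_{l<i}D_l+\sum_{l>i}D_l'$, which is independent of $(D_i,D_i')$, once with $w=D_i$ and once with $w=D_i'$. The terms of order at most two have equal expectations. Since the weights $\pi_{bj}(x)$ sum to one and are independent of $w$,
$$|\mathrm Ef(x+D_i)-\mathrm Ef(x+D_i')|\le C\left(\frac{\beta^3\max_j\mathrm E|Z_{1,j}|^3}{n^{3/2}}+\frac{N\beta^4\,\mathrm E\|Z\|_\infty^4}{n^2}\right).$$
These differences telescope to $\mathrm Ef(\sum_iD_i)-\mathrm Ef(\sum_iD_i')$, so summing over $i\in[n]$ proves the lemma. ∎

**Proof of Lemma 3.2.** Let $\widehat\sigma:=\max_j(\mathbb E_n[\widehat U_i^2X_{i,j}^2])^{1/2}$. It differs from $\max_j(\mathbb E_n[U_i^2X_{i,j}^2])^{1/2}$ by at most $\Delta$. Lemma A.1.2 and Assumption 3.1 thus give $c_U/2\le\widehat\sigma\le2C_U$ w.p.a.1.

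Given the data, $\sqrt n\,\mathbb E_n[e_i\widehat U_iX_i]$ is a centered Gaussian vector with largest coordinate variance $\widehat\sigma^2$. Using that coordinate for the lower bound and Theorem B.3 for the upper bound, we get
$$\widehat\sigma\,\Phi^{-1}(1-\alpha/2)\le\sqrt n\,\widehat q\le\widehat\sigma\sqrt{2\ln(2p/\alpha)},$$
where $\Phi$ is the standard normal distribution function. The first two claims follow.

For the third, fix $N$ and define $G_0,\dots,G_N$ as in Lemma 3.1 with $Z_i=U_iX_i$. These vectors are centered by Lemma A.1.1, and $G_0=\sqrt nS_n$. Put $\widehat G_b:=\sqrt n\,\mathbb E_n[e_{ib}\widehat U_iX_i]$. If $\|G_0\|_\infty>\sqrt n\,\widehat q+2$, then one of the following three events occurs.

- *The event $\|G_0\|_\infty>1+\max_{b\in[N]}\|G_b\|_\infty$.* The Cauchy–Schwarz inequality gives $\mathrm E|UX_j|^3\le C_U\widetilde B_n$. By Lemma 3.1, the probability is at most
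$$\frac2{N+1}+O\left(\frac{\widetilde B_n\ln^3(pn)}{\sqrt n}+\frac{\widetilde B_n^4\ln^4(pn)}{n}\right)=\frac2{N+1}+o(1).$$
- *The event $\max_{b\in[N]}\|G_b-\widehat G_b\|_\infty>1$.* By Theorem B.3, its probability given the data is at most $2Np\exp(-1/(2\Delta^2))$. By (3.2), this is at most $2N/n$ w.p.a.1, so the unconditional probability is $o(1)$.
- *The event $\max_{b\in[N]}\|\widehat G_b\|_\infty>\sqrt n\,\widehat q$.* By (3.1), its probability is at most $N\alpha=o(1)$.

Hence $\limsup_n\mathrm P(\|S_n\|_\infty>\widehat q+2/\sqrt n)\le2/(N+1)$, and $N$ is arbitrary. ∎

### A.3 Proofs for Section 3.2

**Proof of Theorem 3.1.** The first condition in (3.4) is (2.1). Assumption 2.5.1 and Markov's inequality give $\max_i\|X_i\|_\infty\lesssim_{\mathrm P}n^{1/r}B_n$. By Lemma 3.3,
$$\Delta^2\ln(pn)\lesssim_{\mathrm P}n^{2/r}B_n^2\sqrt s\,\eta\,(\ln n)\ln(pn)=\left(\frac{B_n^4s_q(\ln(pn))^{3-q/2}(\ln n)^2}{n^{1-q/2-4/r}}\right)^{1/2}\to0.$$
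Lemma 3.2 therefore applies. It gives $\widehat\lambda^{\mathrm{bcv}}\lesssim_{\mathrm P}\eta$ and, for any constant $c\in(1,c_0)$,
$$\widehat\lambda^{\mathrm{bcv}}=c_0\widehat q>c\,(\widehat q+2/\sqrt n)\ge c\|S_n\|_\infty\qquad\text{w.p.a.1}.\tag{A.6}$$
Now apply Theorem 2.1 with $I=[n]$. ∎

**Proof of Lemma 3.3.** Put
$$\kappa:=\min\{1,c_M',c_L\},\qquad\delta_{k\lambda}:=\widehat\theta_{k\lambda}-\theta_0,\qquad d_{k\lambda}:=\min\{\|\delta_{k\lambda}\|_2,\kappa\}.$$
Let $\bar\delta_{k\lambda}$ be the point of the segment from $0$ to $\delta_{k\lambda}$ whose $\ell_2$ norm is $d_{k\lambda}$. It lies in $\Theta-\theta_0$ and is independent of the observations in $I_k$. With $0/0:=0$, define
$$\xi^2:=\sum_{k,\lambda}\frac{|H_{I_k}(\bar\delta_{k\lambda})-H(\bar\delta_{k\lambda})|^2}{d_{k\lambda}^2},\qquad\zeta:=\sum_{k,\lambda}\frac{\mathbb E_{I_k}[|m_1'(X_i^\top(\theta_0+\bar\delta_{k\lambda}),Y_i)-U_i|^2]}{d_{k\lambda}}.$$
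Condition each summand on the observations outside $I_k$. By Assumptions 2.5.2 and 2.5.3, the summands of $\xi^2$ have mean at most $C_L^2/(c_Dn)$, and those of $\zeta$ have mean at most $C_L^2$. Each sum has $K|\Lambda_n|\lesssim\ln n$ terms, so
$$\xi\lesssim_{\mathrm P}\eta\qquad\text{and}\qquad\zeta\lesssim_{\mathrm P}\ln n.$$

*Step 1: A lower bound for every candidate.* Assumption 2.4 gives $H_{I_k}(\bar\delta_{k\lambda})\ge c_Md_{k\lambda}^2-\xi d_{k\lambda}$. Suppose that $\xi\le c_M\kappa$, which holds w.p.a.1. If $\delta_{k\lambda}\ne\bar\delta_{k\lambda}$, then $d_{k\lambda}=\kappa$ and so $H_{I_k}(\bar\delta_{k\lambda})\ge0=H_{I_k}(0)$. Convexity then gives $H_{I_k}(\delta_{k\lambda})\ge H_{I_k}(\bar\delta_{k\lambda})$. Thus, for all $k$ and $\lambda$,
$$H_{I_k}(\delta_{k\lambda})\ge c_Md_{k\lambda}^2-\xi d_{k\lambda}\ge\frac{c_M}2d_{k\lambda}^2-\frac{\xi^2}{2c_M}.\tag{A.7}$$

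*Step 2: An upper bound for one candidate.* Let $C_S$ be a constant for which Lemma A.1.1 holds on all $K$ training samples $I_k^c$. Since $\eta\to0$ and $n\eta\to\infty$, for large $n$ the geometric grid $\Lambda_n$ contains a non-random $\lambda_*\in(2C_S\eta,\,2C_S\eta/a]$. Theorem 2.1 with $I=I_k^c$ and $c=2$ gives
$$\|\delta_{k\lambda_*}\|_2^2+H(\delta_{k\lambda_*})\lesssim_{\mathrm P}s\eta^2\to0.$$
Hence, w.p.a.1, $\delta_{k\lambda_*}=\bar\delta_{k\lambda_*}$ for all $k$, and
$$H_{I_k}(\delta_{k\lambda_*})\le H(\delta_{k\lambda_*})+\xi d_{k\lambda_*}\lesssim_{\mathrm P}s\eta^2.\tag{A.8}$$

*Step 3: Comparison.* By (3.3), $\widehat\lambda:=\widehat\lambda^{\mathrm{cv}}$ minimizes $\sum_k(|I_k|/n)H_{I_k}(\delta_{k\lambda})$ over $\Lambda_n$. Using (A.7) at $\widehat\lambda$ and (A.8) at $\lambda_*$, we obtain
$$\frac{c_Mc_D}2\max_kd_{k\widehat\lambda}^2\le\frac{\xi^2}{2c_M}+\sum_k\frac{|I_k|}nH_{I_k}(\delta_{k\lambda_*})\lesssim_{\mathrm P}s\eta^2\to0.$$
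So, w.p.a.1, $\delta_{k\widehat\lambda}=\bar\delta_{k\widehat\lambda}$ for all $k$. In that case,
$$\mathbb E_n[(\widehat U_i^{\mathrm{cv}}-U_i)^2]\le\zeta\max_kd_{k\widehat\lambda}\lesssim_{\mathrm P}\sqrt s\,\eta\ln n.\qquad∎$$

The proof of the main theorem is now complete. It remains to prove the by-product.

**Proof of Corollary 3.1.** Put $\lambda:=\widehat\lambda^{\mathrm{bcv}}$ and $\bar s:=\lceil s\ln(pn)\rceil$, and choose $M$ in (A.1) so that $M\bar s\eta\to0$. Applying (A.4) to $W=\tau XX^\top/M$ shows that, w.p.a.1,
$$\mathbb E_n[(X_i^\top v)^2]\le C_{ev}\|v\|_2^2+CM\eta\|v\|_1^2\qquad\text{for all }v\in\mathbb R^p.\tag{A.9}$$

Suppose that a solution $\widehat\theta=\theta_0+\widehat\delta$ has at least $\bar s$ non-zero entries. Let $v$ carry the signs of $\bar s$ of them and vanish elsewhere. The first-order condition in direction $v$ reads $\mathbb E_n[m_1'(X_i^\top\widehat\theta,Y_i)X_i^\top v]=-\lambda\bar s$, while (A.6) gives $|S_n^\top v|\le\lambda\bar s/c$. Subtracting, and using (A.9) and Theorem 3.1, we find that uniformly in $\widehat\theta$ and $v$,
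$$(1-1/c)\lambda\bar s\le C_m\Big(\mathbb E_n[(X_i^\top\widehat\delta)^2]\;\mathbb E_n[(X_i^\top v)^2]\Big)^{1/2}\lesssim_{\mathrm P}\sqrt{s\eta^2\bar s}\le\bar s/\sqrt n.$$
Since $\sqrt n\lambda\to_{\mathrm P}\infty$ by Lemma 3.2, w.p.a.1 every solution has fewer than $\bar s$ non-zero entries.

Now let $\delta$ lie on the segment from $\widehat\delta$ to the error $\widetilde\theta-\theta_0$ of a corresponding post-penalized estimator. Outside $J$ and the support of $\widehat\theta$, the vector $\delta$ agrees with $-\theta_0$. This fact and convexity give, respectively,
$$\|\delta\|_1\le\sqrt{2\bar s}\,\|\delta\|_2+\bar s\eta\qquad\text{and}\qquad H_n(\delta)\le H_n(\widehat\delta)\le\lambda\|\widehat\delta\|_1.$$
Repeat Step 2 of the proof of Theorem 2.1 with $R:=A\bar s\eta$. W.p.a.1, every $\widehat\delta$ satisfies $\|\widehat\delta\|_1<R$, so each point of the segment with $\|\delta\|_1\le R$ obeys $c_M\|\delta\|_2^2\le VA\bar s\eta^2$. A point with $\|\delta\|_1=R$ would force $A\le\sqrt{2VA/c_M}+1$. Hence, w.p.a.1, all these segments lie inside the $\ell_1$ ball of radius $R$. Since $A$ may diverge arbitrarily slowly, $\|\widetilde\theta-\theta_0\|_1\lesssim_{\mathrm P}\bar s\eta$ and $\|\widetilde\theta-\theta_0\|_2^2\lesssim_{\mathrm P}\bar s\eta^2$, uniformly in $\widetilde\theta$. ∎

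## Appendix B: Fundamental Tools

**Theorem B.1 (Bernstein's Inequality;** van der Vaart and Wellner, 1996, Lemma 2.2.9**).** *Let $W_1,\dots,W_n$ be independent copies of a real random variable $W$ with $|W|\le M$ and $\mathrm E[W^2]\le\sigma^2$. Then, for $t>0$,*
$$\mathrm P\big(|(\mathbb E_n-\mathrm E)[W]|>t\big)\le2\exp\left(-\frac{nt^2}{2\sigma^2+4Mt/3}\right).$$

**Theorem B.2 (Symmetrization and Contraction;** van der Vaart and Wellner, 1996, Lemma 2.3.1; Ledoux and Talagrand, 1991, Theorem 4.12**).** *Let $Z_1,\dots,Z_n$ be independent and identically distributed, and let $\varepsilon_1,\dots,\varepsilon_n$ be independent uniform signs, independent of the $Z_i$. For any class $\mathcal F$ of integrable functions,*
$$\mathrm E\sup_{f\in\mathcal F}|(\mathbb E_n-\mathrm E)[f(Z_i)]|\le2\,\mathrm E\sup_{f\in\mathcal F}|\mathbb E_n[\varepsilon_if(Z_i)]|.$$
*For any bounded set $T\subseteq\mathbb R^n$ and 1-Lipschitz functions $\varphi_i:\mathbb R\to\mathbb R$ with $\varphi_i(0)=0$,*
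$$\mathrm E\sup_{t\in T}|\mathbb E_n[\varepsilon_i\varphi_i(t_i)]|\le2\,\mathrm E\sup_{t\in T}|\mathbb E_n[\varepsilon_it_i]|.$$

**Theorem B.3 (Gaussian Tail Bound).** *If $G$ is a centered Gaussian vector in $\mathbb R^p$ whose coordinates have variance at most $\sigma^2$, then $\mathrm P(\|G\|_\infty>t)\le2p\exp(-t^2/(2\sigma^2))$ for $t>0$.*

The last statement is the Chernoff bound for a normal variable combined with the union bound.
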